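\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,times,xspace,tikz}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\rprune}{\textsc{RobustPrune}\xspace}
\newcommand{\urprune}{\textsc{UnsortedRobustPrune}\xspace}
\newcommand{\rpt}{\textsc{RP-Tuning}\xspace}

\begin{document}

\title{Reflect, Don't Dualize: A Short Proof of the Pruning Guarantees for $\alpha$-Reachable Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph index for nearest neighbor search can be made sparser by pruning it again with a smaller reachability parameter. Zhang, Padaki, Liang, Ives, and Waingarten~\cite{zhang} call this routine \rpt and give formulas for the worst-case reachability of its output. Their Euclidean formula rests on a Lagrangian dual certificate with five multipliers. We derive it in a few lines by reflecting one point and applying Ptolemy's inequality. We also correct the statement of their theorem: its proof needs the input graph to be \emph{sorted} $\alpha$-reachable, and both formulas are false without that hypothesis. For sorted inputs we prove the full theorem, including tightness. For arbitrary inputs, the same method gives the exact worst-case values.
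\end{abstract}

\section{Introduction}

Graph-based indices such as DiskANN~\cite{diskann} are a standard tool for approximate nearest neighbor search. A parameter $\alpha$ controls their size and accuracy: in an $\alpha$-reachable graph~\cite{indyk}, one can get $\alpha$ times closer to any target vertex by following a single edge. Zhang et al.~\cite{zhang} lower this parameter from $\alpha_1$ to $\alpha_2$ by pruning the existing adjacency lists. Their main theorem \cite[Theorem 3.2]{zhang} gives the worst-case reachability of the pruned graph as
\[
\left(\frac1{\alpha_1}+\frac1{\alpha_2}\right)^{-1}
\qquad\text{and}\qquad
\left(\frac1{\alpha_1}\sqrt{1-\frac1{4\alpha_2^2}}+\frac1{\alpha_2}\sqrt{1-\frac1{4\alpha_1^2}}\right)^{-1}
\]
in general and Euclidean metrics, respectively. Nearly all of the work goes into the second formula. Its proof \cite[Appendix A]{zhang} sets up a quadratic program, supplies five multipliers and three further scalars, and verifies a quadratic identity by comparing seven coefficients.

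We replace that computation with a geometric observation. Place the vertex being pruned at the origin. Let $z$ be a target, $y$ the neighbor that used to lead toward $z$, and $x$ the neighbor that prunes $y$. Ptolemy's inequality for $x,y,z$ and the reflected point $-y$ reads
\[
2\|y\|\,\|x-z\|\le\|x-y\|\,\|y+z\|+\|y-z\|\,\|x+y\|.
\]
Once the parallelogram law is used to bound $\|y+z\|$ and $\|x+y\|$, the right side is the addition formula for the sine, and the Euclidean guarantee follows. Ptolemy's inequality is itself one application of the triangle inequality, and we include its proof.

The statement needs one correction. It is printed for every $\alpha_1$-reachable input, but its proof uses the inequality $\|y\|\le\|z\|$ (see the paragraph before \cite[Lemma 3.6]{zhang}). Reachability does not imply this inequality. It is the extra condition that defines \emph{sorted} reachability~\cite{gollapudi}, which DiskANN's slow preprocessing does provide. Without it, both formulas fail on four-point datasets, so the theorem cannot be proved verbatim. We prove it for sorted inputs, with the same constants, for all parameters and with matching examples (Theorem~\ref{thm:sorted}). We also determine the exact values under the printed hypothesis (Theorem~\ref{thm:unsorted}).

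\section{Preliminaries}

Throughout, $P$ is a finite subset of a metric space $(X,D)$, and $G=(P,E)$ is a directed graph without self-loops. We write $N_{out}(p)$ for the out-neighbors of $p$. A Euclidean metric means $\mathbb R^d$ with the $\ell_2$ norm $\|\cdot\|$.

\subsection{Reachability and Pruning Review}

\begin{definition}[\textbf{Reachability}~\cite{indyk,gollapudi}]
Let $\alpha>0$. The graph $G$ is \emph{$\alpha$-reachable} if for all distinct $p,z\in P$ some $y\in N_{out}(p)$ satisfies $D(y,z)\le D(p,z)/\alpha$. It is \emph{sorted $\alpha$-reachable} if $y$ can always be chosen to satisfy $D(p,y)\le D(p,z)$ as well. The \emph{reachability} of $G$ is the supremum of the $\alpha$ for which it is $\alpha$-reachable.
\end{definition}

When $(p,z)$ is an edge we may take $y=z$, so edges need no separate clause. We allow $\alpha\le1$ because pruning can push the reachability that low.

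With parameter $\alpha$ and no degree bound, \rprune~\cite{diskann} acts at a vertex $p$ as follows. The initial candidates are the points of $N_{out}(p)$. Each round selects a candidate $x$ nearest to $p$ and removes every candidate $y$ with $D(x,y)\le D(p,y)/\alpha$, including $x$ itself. When no candidate remains, the selected points become the out-neighbors of $p$. The variant \urprune may select any candidate in each round.

\subsection{Ptolemy's Inequality}

We recall the classical inequality with its standard proof by inversion.

\begin{lemma}[Ptolemy]\label{lem:ptolemy}
For all $x,y,z,w\in\mathbb R^d$,
\[
\|x-z\|\,\|y-w\|\le\|x-y\|\,\|z-w\|+\|y-z\|\,\|x-w\|.
\]
\end{lemma}

\begin{proof}
Translate so that $w=0$. The claim is immediate if one of $x,y,z$ is $0$. Otherwise write $u^*=u/\|u\|^2$. Squaring both sides shows that $\|u^*-v^*\|=\|u-v\|/(\|u\|\,\|v\|)$. Now multiply $\|x^*-z^*\|\le\|x^*-y^*\|+\|y^*-z^*\|$ by $\|x\|\,\|y\|\,\|z\|$.
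\end{proof}

\section{\rpt and Worst-Case Guarantees}

\rpt~\cite{zhang} turns an $\alpha_1$-reachable graph $G$ into a graph $G'$ by running \rprune with parameter $\alpha_2$ at every vertex. We fix any finite $\alpha_1,\alpha_2>1$ and write
\[
a=\frac1{\alpha_1},\qquad b=\frac1{\alpha_2},\qquad \theta_i=\arcsin\frac1{2\alpha_i}\in\left(0,\frac\pi6\right),
\]
\[
\beta=2\sin(\theta_1+\theta_2)=a\sqrt{1-b^2/4}+b\sqrt{1-a^2/4}.
\]
The \emph{worst-case reachability} is the infimum of the reachability of $G'$ over all datasets, input graphs, and runs of the pruning routine. Table~\ref{tb:results} lists its values, and the two theorems below state them formally. The Euclidean guarantees hold in every dimension, and the matching examples lie in the plane.

\begin{table}[h]
\centering
\caption{Exact worst-case reachability of $G'$}
\label{tb:results}
\smallskip
\renewcommand{\arraystretch}{1.3}
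\begin{tabular}{ll|cc}
\toprule
Input graph & Pruning & General & Euclidean\\
\midrule
$\alpha_1$-reachable & unsorted & $1/(a+b+ab)$ & $1/(a+b+ab)$\\
$\alpha_1$-reachable & sorted & $1/(a+b+ab)$ & $1/(a+b)$\\
sorted $\alpha_1$-reachable & sorted & $1/(a+b)$ & $1/\beta$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Unsorted Reachability]\label{thm:unsorted}
Over all $\alpha_1$-reachable inputs $G$, the worst-case reachability of $G'$ is $1/(a+b+ab)$ in general metrics and $1/(a+b)$ in Euclidean metrics. If \urprune replaces \rprune, it is $1/(a+b+ab)$ in both.
\end{theorem}

\begin{theorem}[Sorted Reachability]\label{thm:sorted}
Suppose that $G$ is sorted $\alpha_1$-reachable, and let $G'$ be the output of \rpt with parameter $\alpha_2$.
\begin{itemize}
\item In every metric space, $G'$ is sorted $1/(a+b)$-reachable.
\item In every Euclidean space, $G'$ is sorted $1/\beta$-reachable.
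\end{itemize}
Over all such inputs, the worst-case reachability equals $1/(a+b)$ and $1/\beta$, respectively.
\end{theorem}

Theorem~\ref{thm:sorted} is the main theorem of~\cite{zhang} with the missing hypothesis supplied. Since $\beta<a+b<a+b+ab$, the middle row of the table shows that this hypothesis is needed for every choice of $\alpha_1,\alpha_2$. The first row is the value derived in the proof of \cite[Theorem 3.1]{zhang}, whose statement prints $1$ in place of $ab$.

Both proofs start from the following reduction and are otherwise independent. A reader interested only in the main theorem can skip Section~\ref{sec:unsorted}.

\subsection{Reduction to Four Points}

Following~\cite{zhang}, we consider four points $p,x,y,z$ under some or all of the constraints
\begin{gather}
D(y,z)\le a\,D(p,z)\quad\text{and}\quad D(x,y)\le b\,D(p,y),\label{eq:reach}\\
D(p,x)\le D(p,y),\label{eq:prune}\\
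D(p,y)\le D(p,z).\label{eq:input}
\end{gather}
We call $p,x,y,z$ a \emph{setting} if it satisfies \eqref{eq:reach}, together with \eqref{eq:prune} when the pruning is sorted and \eqref{eq:input} when the input is required to be sorted.

\begin{lemma}\label{lem:reduce}
\textup{(i)} For all distinct $p,z\in P$ there is a setting $p,x,y,z$ in which $y\ne p$ and $(p,x)$ is an edge of $G'$.

\textup{(ii)} For every setting of four distinct points, some valid input and some run of the pruning routine give a graph $G'$ of reachability at most $D(p,z)/D(x,z)$.
\end{lemma}

\begin{proof}
(i) Let $y$ be the out-neighbor of $p$ provided by the (sorted) reachability of $G$. Let $x$ be the point selected in the round that removes $y$, possibly $y$ itself. The removal rule gives the second half of \eqref{eq:reach}. If the pruning is sorted, then \eqref{eq:prune} holds because $y$ was still a candidate when $x$ was selected.

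(ii) Let $G$ be the complete directed graph on the four points with the edge $(p,z)$ deleted. It is a valid input because $y$ serves the pair $(p,z)$. The pruning at $p$ can select $x$ first. This removes $y$ and leaves $x$ as the only out-neighbor of $p$.
\end{proof}

It therefore suffices to bound $D(x,z)/D(p,z)$ over settings and to exhibit one that meets the bound.

The worst-case values do not depend on how \rprune breaks ties. The tie $D(p,x)=D(p,y)$ occurs only in our Euclidean examples. There, moving $x$ slightly toward $y$ preserves \eqref{eq:reach}, makes \eqref{eq:prune} strict, and changes $D(x,z)$ by as little as we like.

\subsection{Proof of Theorem~\ref{thm:unsorted}}\label{sec:unsorted}

\paragraph{General metrics.}
Scale so that $D(p,z)=1$. Then \eqref{eq:reach} gives $D(p,y)\le1+a$, and so
\[
D(x,z)\le D(x,y)+D(y,z)\le b(1+a)+a.
\]
For unsorted pruning, equality holds already on the real line, in the setting $p=0$, $z=1$, $y=1+a$, $x=(1+a)(1+b)$ of~\cite{zhang}. For sorted pruning, put $r=1+a$ and take
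\[
p=(0,0),\qquad z=(1,-a),\qquad y=(r,0),\qquad x=(r-rb,\,rb)
\]
in the plane with the $\ell_\infty$ norm. Here $D(p,z)=1$, $D(y,z)=a$, $D(x,y)=rb$, and $D(p,x)<r=D(p,y)$. So this is a setting, and $D(x,z)=a+rb=a+b+ab$.

\paragraph{Euclidean metrics with sorted pruning.}
Translate and scale so that $p=0$ and $\|z\|=1$. Lemma~\ref{lem:ptolemy} with $w=0$, followed by \eqref{eq:reach} and \eqref{eq:prune}, gives
\[
\|x-z\|\,\|y\|\le\|x-y\|+\|y-z\|\,\|x\|\le(b+a)\|y\|.
\]
Since $y\neq0$, we get $\|x-z\|\le a+b$. For equality, work in $\mathbb C$ and let $\omega=e^{2i\theta_2}$, so that $|\omega-1|=b$. Take
\[
p=0,\qquad z=1,\qquad y=1+\frac ab\cdot\frac{\omega-1}{\omega},\qquad x=\omega y.
\]
Then $|y-z|=a$, $|x-y|=b|y|$, and $|x|=|y|>0$. Finally, $x-z=(1+a/b)(\omega-1)$ has modulus $a+b$. \qed

\medskip
For a numerical counterexample to the printed Euclidean statement with no tie at $p$, take $\alpha_1=\alpha_2=2$ and $p=(0,0)$, $z=(100,0)$, $y=(113,48)$, $x=(75,96)$. Constraints \eqref{eq:reach} and \eqref{eq:prune} hold strictly, yet $\|x-z\|^2=9841>9375=\beta^2\|z\|^2$.

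\subsection{Proof of Theorem~\ref{thm:sorted}}\label{sec:sorted}

All three constraints now hold. In particular $D(p,x)\le D(p,z)$, so the guarantees we obtain for $G'$ are sorted ones. Scale so that $D(p,z)=1$.

\paragraph{General metrics.}
We have $D(x,z)\le D(x,y)+D(y,z)\le b+a$. Equality holds in the $\ell_\infty$ plane for
\[
p=(0,0),\qquad z=(1,-a),\qquad y=(1,0),\qquad x=(1-b,\,b).
\]
This is a setting, since $D(y,z)=a$, $D(x,y)=b$, and $D(p,x)<D(p,y)=D(p,z)=1$.

\paragraph{Euclidean metrics.}
Put $p=0$, so that $\|x\|\le\|y\|\le\|z\|=1$ and $y\ne0$. By \eqref{eq:reach}, there are angles $\varphi_i\in[0,\theta_i]$ with
\[
\|y-z\|=2\sin\varphi_1,\qquad \|x-y\|=2\|y\|\sin\varphi_2.
\]
Whenever $\|u\|\le\|v\|$, the parallelogram law gives $\|u+v\|^2\le4\|v\|^2-\|u-v\|^2$. Hence
\[
\|y+z\|\le2\cos\varphi_1,\qquad \|x+y\|\le2\|y\|\cos\varphi_2.
\]
Lemma~\ref{lem:ptolemy} with $w=-y$ now yields
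\begin{align*}
2\|y\|\,\|x-z\|&\le\|x-y\|\,\|y+z\|+\|y-z\|\,\|x+y\|\\
&\le4\|y\|\,(\sin\varphi_2\cos\varphi_1+\sin\varphi_1\cos\varphi_2).
\end{align*}
Thus $\|x-z\|\le2\sin(\varphi_1+\varphi_2)\le2\sin(\theta_1+\theta_2)=\beta$, because $\theta_1+\theta_2<\pi/2$.

For equality we use the setting of~\cite{zhang} in $\mathbb C$:
\[
p=0,\qquad z=1,\qquad y=e^{2i\theta_1},\qquad x=e^{2i(\theta_1+\theta_2)}.
\]
The points $x,y,z$ lie on the unit circle, and the chords $yz$, $xy$, $xz$ have lengths $a$, $b$, $\beta$. By Lemma~\ref{lem:reduce}, the theorem follows. \qed

\medskip
Figure~\ref{fig:ptolemy} explains the choice $w=-y$. Ptolemy's inequality is an equality for four points in order on a circle. In the extremal setting, $-y$ lies on the circle through $x,y,z$, whereas $p$ does not.

\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=2.1,every node/.style={font=\small}]
\coordinate (P) at (0,0);
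\coordinate (X) at (142:1);
\coordinate (Y) at (90:1);
\coordinate (Z) at (48:1);
\coordinate (W) at (270:1);
\draw[gray,dashed] (P) circle (1);
\draw[thick] (X)--(Y)--(Z)--(W)--cycle;
\draw[densely dotted,thick] (X)--(Z) (Y)--(W);
\foreach \q in {P,X,Y,Z,W} \fill (\q) circle (0.025);
\node[right] at (P) {$p$};
\node[above left] at (X) {$x$};
\node[above] at (Y) {$y$};
\node[above right] at (Z) {$z$};
\node[below] at (W) {$-y$};
\end{tikzpicture}
\caption{The extremal Euclidean setting with the reflected point. Clockwise from $y$, the sides have lengths $2\sin\theta_1$, $2\cos\theta_1$, $2\cos\theta_2$, $2\sin\theta_2$. The diagonals have lengths $2$ and $\beta$.}
\label{fig:ptolemy}
\end{figure}

\section{Related Work}

DiskANN and \rprune were introduced in~\cite{diskann}. Indyk and Xu~\cite{indyk} analyzed them through $\alpha$-reachability, and Gollapudi et al.~\cite{gollapudi} introduced the sorted variant to improve the Euclidean search guarantee. Semidefinite programming is used for Euclidean bounds in~\cite{gollapudi,zhang} and, more recently, by Agrawal and Shiragur~\cite{agrawal}, whose tight examples are also complete graphs with one edge deleted.

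The closest work is~\cite{zhang}, which contains the only earlier proof of the Euclidean pruning bound that we know of. The values in the first and last rows of Table~\ref{tb:results} are due to its authors. So are the four-point reduction, the triangle-inequality bounds, the angles $\theta_i$, and the collinear and unit-circle settings. What we add is the proof by reflection, the $\ell_\infty$ settings, and the middle row of the table.

The geometric tools are classical. Applying Ptolemy's theorem to a cyclic quadrilateral with a diameter as a diagonal is a textbook proof of the sine addition formula, descended from the chord computations in the \emph{Almagest}. Our argument observes that this proof survives as an inequality when the points leave the circle, provided that $\|x\|\le\|y\|\le\|z\|$. The use of Ptolemy's inequality to control relative distances, as in Section~\ref{sec:unsorted}, is also well established; see Apostol~\cite{apostol} and Klamkin and Meir~\cite{klamkin}.

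\end{document}
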